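# Tight Noise Thresholds for Maximum-Likelihood Learning of Probabilistic Unclean Databases with Unary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Probabilistic Unclean Databases (PUDs), De Sa et al. showed that the model of the clean data can be learned from a dirty table alone when the noise is low enough, since the negative log-likelihood is then convex. We determine how far this guarantee can be extended. We work in their setting of unary constraints over an explicitly listed tuple domain. The model, including the noise channel, is part of the input, and the table is arbitrary.

Let $p$ bound the probability that a tuple is corrupted, and let $\mu\le 1/3$ be a lower bound on the probability of every tuple under all admissible parameters. We prove that convexity is guaranteed exactly when $p\le \mu^2/(\mu^2+(1-\mu)^2)$. For $p\le\mu/5$, the likelihood can be maximized within a factor of two in time $S^{O(1+\sqrt p/\mu)}$, where $S$ is the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, and no polynomial-time algorithm tolerates $p=\omega(\mu^2)$.

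A second threshold governs approximation of the likelihood per tuple. Let $c=p/((1-p)\mu)$. For $c\le1$ there is a polynomial-time approximation scheme. For every fixed $c>1$, the infimum of the ratios achievable in polynomial time is exactly $(1+c)^2/(4c)$, unless P = NP. For every fixed $p>0$, the ratio $\mu^{-(1-\varepsilon)}$ is NP-hard to achieve, although every admissible parameter vector achieves $2/\mu$.

## 1 Introduction

Statistical cleaning systems such as HoloClean [14] treat a dirty database as a noisy copy of a clean one. De Sa, Ilyas, Kimelfeld, Ré and Rekatsinas [3] formalized this view as a *Probabilistic Unclean Database* (PUD). An *intention* model generates the clean database, a *realization* model corrupts it, and only the result is observed. Later work has advanced the complexity of cleaning in this and related models, for example under soft functional dependencies [2] and with uncertain cells [6].

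Before it can clean, a system has to learn its model, and often it has no clean examples. De Sa et al. give a positive result for this *unsupervised* problem. If the parameters of the intention range over a compact convex set, then there is a $p>0$ such that the negative log-likelihood is convex whenever each tuple is corrupted with probability at most $p$. For unary constraints, they obtain a learning method that searches a grid of realization models and solves a convex program for each. The result leaves open how large $p$ can be, and whether a different algorithm could succeed once convexity is lost.

**Goals.** We answer both questions for the problem solved at each grid point: given the realization and a dirty table, maximize the likelihood over the parameters of the intention. The constraints are unary, the tuple domain is listed explicitly, and the model is part of the input, as in [3]. The answers depend on one quantity besides $p$. This is the *floor* $\mu\le1/3$, a lower bound on the probability that an admissible intention gives to any tuple. Every compact parameter set has a positive floor.

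**Results.** We find one threshold at $p\approx\mu^2$ and another at $p\approx\mu$.

1. Convexity holds for all models and tables exactly when $p\le\mu^2/(\mu^2+(1-\mu)^2)$ (Theorem 4).
2. For $p\le\mu/5$, half of the maximum likelihood can be attained in time $S^{O(1+\sqrt p/\mu)}$ on inputs of size $S$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor. The problem is NP-hard already for $p\le\mu^{2-\delta}$, for every fixed $\delta>0$ (Theorems 6 and 7).
3. Let $c=p/((1-p)\mu)$. The likelihood *per tuple* has a polynomial-time approximation scheme for $c\le1$. For fixed $c>1$, every ratio above $(1+c)^2/(4c)$ is achievable in polynomial time, and every ratio below it is NP-hard (Theorems 9 and 10).
4. For fixed $p>0$ and $\varepsilon>0$, the per-tuple ratio $\mu^{-(1-\varepsilon)}$ is NP-hard (Theorem 11). The ratio $2/\mu$ is achieved without reading the table.

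Thus, under ETH, replacing convex programming by any other polynomial-time algorithm raises the tolerable noise by at most a constant factor, in the sense of Corollary 8.

These lower bounds concern worst-case tables, which need not resemble a sample from the model. We also study the limit of an infinitely long table generated by the model itself. There, all local minima are global for $p<\mu/2$, and this can fail at $p=6\mu$ (Theorem 12).

**Connections to earlier work.** Our problem is maximum marginal likelihood for an exponential family observed through a known channel. Raghunathan et al. [13] illustrate its non-convexity and bypass it with a moment estimator, which is consistent for generated data but does not maximize the likelihood. Song et al. [16] give conditions under which the likelihood of logistic regression with noisy labels has a unique stationary point. Hardness is known for other latent-variable problems, such as maximum likelihood for Gaussian mixtures [17] and fitting a Gaussian to coarse observations [5]. We know of no earlier work that determines the running time or the approximation ratio of our problem as a function of the noise rate.

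Our proofs borrow several ideas. Treating the normalization constant as a free variable is the multinomial–Poisson transformation [1]. Searching a grid over a few non-convex directions follows Vavasis [18]; in our case these directions depend on the unknown optimum, and the main step is to bound their number. Encoding a discrete choice by points on a circle comes from the lower bound of Knauer, König and Werner [10] for norm maximization.

**Organization.** Section 2 fixes the model, and Section 3 defines the computational problems. Sections 4, 5 and 6 treat convexity, running time and approximation. Section 7 treats generated tables, and Section 8 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We use the *Gibbs parfactor/update* models of [3] with unary constraints. In such a model the tuples are generated and corrupted independently, so it suffices to describe a single tuple. Logarithms are natural.

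**Intention.** We consider one relation with a finite set $\Omega$ of $N$ possible tuples. Each $x\in\Omega$ has a feature vector $u(x)\in\mathbb R^d$ and a *score* $s_\theta(x)=b(x)+\theta\cdot u(x)$. The intention generates $x$ with probability
$$P_\theta(x)=\frac{e^{s_\theta(x)}}{Z(\theta)},\qquad Z(\theta)=\sum_{x'\in\Omega}e^{s_\theta(x')}.$$
A soft unary constraint is a feature that equals $-1$ on the violating tuples and $0$ on the others. The term $b$ is a feature whose weight is fixed to $1$. The parameter vector $\theta$ ranges over a nonempty compact convex set $C\subseteq\mathbb R^d$.

**Realization and loss.** The realization is a stochastic matrix $\kappa$, where $\kappa(x,y)$ is the probability that the intended tuple $x$ is observed as $y$. Hence $y$ is observed with probability $Q_\theta(y)=\sum_xP_\theta(x)\kappa(x,y)$.

The observed table $J$ has $n$ tuples, with repetitions allowed, and $q(y)$ is the fraction of them that equal $y$. The likelihood of $J$ is $e^{-nL(\theta)}$, where the *loss* $L$ is the negative log-likelihood per tuple:
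$$L(\theta)=-\sum_{y\in\Omega}q(y)\log Q_\theta(y),\qquad L^*=\min_{\theta\in C}L(\theta).$$

**Definition 1.** A model has *noise bound* $p\in(0,1/2]$ if $\kappa(x,x)\ge1-p$ for all $x$. It has *floor* $\mu\in(0,1/3]$ if $P_\theta(x)\ge\mu$ for all $x\in\Omega$ and $\theta\in C$. Its *relative noise* is then
$$c=\frac{p}{(1-p)\mu}.$$

The noise bound is the low-noise condition of [3]. Note that $\mu\le1/N$, and that $Q_\theta(y)\ge\mu/2$ for all $y$ and $\theta\in C$.

| Symbol | Meaning |
|---|---|
| $\Omega$, $N$ | The possible tuples and their number |
| $C$ | The admissible parameter vectors |
| $P_\theta$, $\kappa$, $Q_\theta$ | Intention, realization, and distribution of an observed tuple |
| $n$, $q$ | Length of the table and its tuple frequencies |
| $L$, $L^*$ | The loss and its minimum over $C$ |
| $p$, $\mu$, $c$ | Noise bound, floor, and relative noise |
| $S$ | Size of the input |

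*Table 1. Main symbols.*

**Zero entries.** A Gibbs realization in the sense of [3] has positive entries. Conversely, every positive stochastic matrix is a Gibbs realization, with one indicator feature per pair of tuples. Our positive results allow any $\kappa$.

Our constructions use zero entries only for convenience. To remove them, let $\kappa_0$ replace a tuple by a uniformly random one with probability $p$, and use $(1-\lambda)\kappa+\lambda\kappa_0$ with $\lambda=\mu/(10nN)$. This keeps the noise bound and changes $L$ by at most $1/(5nN)$, which is within the slack of all our reductions.

## 3 Computational Problems

An *instance* lists $\Omega$, $b$, $u$, $\kappa$, the $n$ tuples of $J$, and linear inequalities that define $C$. It also gives a noise bound $p$ and a floor $\mu$, which are promised to be valid. All numbers are rational, and $S$ is the total size.

The maximizer may be irrational, so we ask for a near-maximizer.

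**Definition 2 (Learning).** Given an instance, compute a rational $\theta\in C$ under which the likelihood of $J$ is at least half of its maximum over $C$.

We also consider a weaker goal. It compares the likelihoods per tuple, $e^{-L}$, and so does not depend on the length of the table.

**Definition 3 ($\alpha$-learning).** Let $\alpha>1$. Given an instance, compute a rational $\theta\in C$ with $L(\theta)\le L^*+\log\alpha$.

Lower bounds for these problems also apply when the realization has to be learned, since its set of candidates may be a singleton.

## 4 The Threshold for Convexity

We first determine the best value of $p$ in the low-noise theorem of [3], as a function of the floor.

**Theorem 4.** *Let $\mu\in(0,1/3]$ and*
$$p^*(\mu)=\frac{\mu^2}{\mu^2+(1-\mu)^2}.$$
*The following are equivalent for $p\in(0,1/2]$.*

1. *The loss is convex on $C$ for every table and every model with floor $\mu$ and noise bound $p$.*
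2. *$p\le p^*(\mu)$.*

The second condition can be written as $p/(1-p)\le(\mu/(1-\mu))^2$. That is, the odds of an error must not exceed the square of the odds of a rarest tuple. Two tuples suffice to show necessity.

**Example 5.** Let $\Omega=\{x,y\}$, with one constraint that only $y$ violates. Its weight $\theta$ ranges over $[\theta_0/2,\theta_0]$, where $\theta_0=\log((1-\mu)/\mu)$, so $\mu$ is a floor. The realization swaps the two tuples with probability $p<1/2$, and $J$ consists of $y$. The second derivative of $L$ is the prior variance of the feature minus its posterior variance given $y$. With $r=\sqrt{p/(1-p)}$, this gives
$$L''(\theta_0)=\mu(1-\mu)\left(1-\frac{r^2}{(\mu+(1-\mu)r^2)^2}\right).$$
Since $\mu+(1-\mu)r^2-r=(1-r)(\mu-(1-\mu)r)$, we have $L''(\theta_0)<0$ exactly when $p>p^*(\mu)$. ◀

The example also corrects a step in the argument of [3], which bounds the posterior covariance of the features by $p$ times their largest squared norm. At $p=p^*(\mu)$, the posterior variance above is $\mu(1-\mu)$, which is about $\sqrt p$. The reason is that $p$ bounds the probability of an error given the *intended* tuple. Given a rare *observed* tuple, an error can be about $1/\mu$ times more likely. The qualitative conclusion of [3] for unary constraints stands, and it follows from Theorem 4.

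## 5 Learning Beyond Convexity

A non-convex loss may still be easy to minimize. We now determine how the running time grows once $p$ passes $\mu^2$.

### 5.1 An Algorithm

**Theorem 6.** *Given an instance with $p\le\mu/5$ and a number $\varepsilon\in(0,1)$, a vector $\theta\in C$ with $L(\theta)\le L^*+\varepsilon$ can be computed in time $(S/\varepsilon)^{O(1+\sqrt p/\mu)}$. In particular, Learning is solvable on these instances in time $S^{O(1+\sqrt p/\mu)}$.*

The exponent does not depend on the number $d$ of parameters. Intuitively, a tuple $y$ can break convexity only if the product of its frequency and the probability of a corruption into $y$ is $\Omega(\mu^2)$. The frequencies sum to $1$, and the corruption probabilities sum to at most $p$. By the Cauchy–Schwarz inequality, there are $O(\sqrt p/\mu)$ such tuples at the optimum. The algorithm guesses these tuples and their probabilities. It then minimizes a convex upper bound on $L$ that is almost tight at the optimum.

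### 5.2 A Matching Lower Bound

A *default-value realization* has a set $Y\subseteq\Omega$ of default tuples, and with probability $p$ it overwrites a tuple by a uniformly random member of $Y$. This simple kind of noise suffices for hardness.

**Theorem 7.** *The following hold even for instances with $C=[0,1]^d$, floor $\mu=1/(2N)$, and a default-value realization.*

1. *For every fixed $\delta>0$, Learning is NP-hard on instances with $p\le\mu^{2-\delta}$.*
2. *Assume ETH. There are constants $\delta>0$ and $k_0$ with the following property. Let $k(N)$ be a nondecreasing positive integer function, computable in time polynomial in $N$, such that $k(2N)\le2k(N)$ and $k_0\le k(N)\le\sqrt N$ for all large $N$. Then Learning cannot be solved in time $O(S^{\delta k(N)})$ on instances with $\sqrt p/\mu\le16\,k(N)$.*

As $k$ goes from a constant to $\sqrt N$, the noise goes from $\Theta(\mu^2)$ to $\Theta(\mu)$. Hence the exponent of Theorem 6 is optimal, up to a constant factor, throughout its range.

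**Corollary 8.** *Let $f$ be a positive function, and consider Learning on the instances with $p\le f(\mu)$. If $f(\mu)=O(\mu^2)$ as $\mu\to0$, then the problem is solvable in polynomial time. If $f(\mu)/\mu^2\to\infty$, then it is not, assuming ETH.*

## 6 Approximate Learning

Two simple methods give reference points for $\alpha$-learning. First, since $\mu/2\le Q_\theta(y)\le1$, every $\theta\in C$ achieves the ratio $2/\mu$. Second, we have
$$\kappa(y,y)P_\theta(y)\le Q_\theta(y)\le(1+c)\,\kappa(y,y)P_\theta(y).$$
So treating the table as clean, which is a convex problem, achieves the ratio $1+c$.

The optimal ratio turns out to be
$$R(c)=\max_{0\le\Delta\le1}(1+c\Delta)(1-\Delta)=\begin{cases}1&\text{if }c\le1,\\[2pt] \dfrac{(1+c)^2}{4c}&\text{if }c>1.\end{cases}$$

**Theorem 9.** *For every fixed $\varepsilon>0$, a polynomial-time algorithm solves $(1+\varepsilon)R(c)$-learning on all instances, where $c$ is the relative noise of the instance.*

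The two factors in $R(c)$ have a simple meaning. A convex program can bound from above the weight of the tuples that may be corrupted into a frequent tuple, but it cannot bound this weight from below. If it falls short of the optimal weight by $\Delta$, then the likelihood per tuple loses a factor of at most $1+c\Delta$. However, the normalization constant then shrinks to $1-\Delta$, which offsets the loss. For $c\le1$ the offset is complete.

**Theorem 10.** *For all fixed $c>1$ and $1<\alpha<R(c)$, the problem of $\alpha$-learning is NP-hard on instances with relative noise at most $c$ and features in $\{0,1\}$.*

Hence, unless P = NP, a fixed relative noise $c$ admits an approximation scheme if and only if $c\le1$. Moreover, $R(c)\ge(1+c)/4$, so the best guarantee is within a factor of four of treating the table as clean.

When $p$ is a constant, even the first reference point is close to optimal.

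**Theorem 11.** *Fix a rational $p\in(0,1/2]$ and $\varepsilon\in(0,1/2)$. On instances with noise bound $p$, floor $\mu=1/(2N)$ and features in $\{0,1\}$, it is NP-hard to distinguish $L^*\le\varepsilon\log N$ from $L^*\ge(1-\varepsilon)\log N$. Moreover, $\mu^{-(1-\varepsilon)}$-learning is NP-hard on these instances.*

## 7 Tables Generated by the Model

Suppose now that $J$ is sampled from the model with some $\theta^\circ\in C$. As $n$ grows, $q$ tends to $Q_{\theta^\circ}$. For $p<1/2$ the matrix $\kappa$ is invertible, so the moment method of [13] estimates $P_{\theta^\circ}$ consistently. The method of [3] descends on $L$ itself, and so it matters whether $L$ has local minima that are not global. In the limit of a long table, the threshold for this is $\Theta(\mu)$.

**Theorem 12.** *Consider the loss with $q=Q_{\theta^\circ}$, where $\theta^\circ\in C$.*

1. *If $p<\mu/2$, then at every $\theta\in C$ with $P_\theta\ne P_{\theta^\circ}$, the derivative of $L$ in the direction $\theta^\circ-\theta$ is negative. Hence every local minimum on $C$ is global.*
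2. *For every small enough $\mu$, there is a model with three tuples, $C=[0,1]$, floor $\mu$ and noise bound $6\mu$ such that, for $\theta^\circ=1$, the endpoint $0$ is a strict local minimum and $L(0)-L^*\ge0.9\log(1/\mu)$.*

## 8 Concluding Remarks

We determined the limits of the low-noise approach to unsupervised PUD learning with unary constraints. In the worst case, convexity ends at $p\approx\mu^2$, and under ETH so does polynomial-time maximization of the likelihood. Approximation schemes end at $p\approx\mu$, unless P = NP. Since $\mu\le1/N$, both thresholds are very small for realistic tuple domains. Guarantees at practical noise rates therefore need further assumptions on the table, the features, or the realization.

Several questions remain. Our hard instances have many parameters, and it would be useful to classify natural families of features, such as those that involve only pairs of attributes. Theorems 10 and 11 use a general polytope $C$, and we do not know the optimal ratio when $C$ is a box. The constant in Theorem 12 is only located between $1/2$ and $6$. Finally, our algorithms rely on tuple independence, and we do not know how to extend them to functional dependencies.

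## A Proofs

We use the following known facts.

**(F1)** Let $k_x\ge0$ be numbers, not all zero. The first and second derivatives of $a\mapsto\log\sum_xk_xe^{a_x}$ in a direction $v$ are the mean and the variance of $v$ under the distribution proportional to $k_xe^{a_x}$. The resulting formula for the Hessian of $L$ is classical [12] and is also used in [3].

**(F2)** Let $G$ be a convex function on a nonempty polytope given by rational inequalities. Suppose that $G$ can be evaluated to any precision in polynomial time, and has a Lipschitz constant of polynomial bit length. Then a rational point of the polytope whose value is within $\varepsilon$ of the minimum can be found in time polynomial in the input size and $\log(1/\varepsilon)$. This is the ellipsoid method [7, Chapter 4], applied in the affine hull of the polytope.

**(F3)** In 1-in-3 SAT, we are given $m$ clauses of three literals and ask for an assignment that makes exactly one literal true in each clause. The problem is NP-hard, by a linear-size reduction from 3-SAT [15]. Hence, by the sparsification lemma [9], ETH implies that it cannot be solved in time $O(2^{\delta_0m})$, for some constant $\delta_0>0$.

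**(F4)** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs that have an independent set of size at least $m^{1-\delta}$ from those that have none of size more than $m^\delta$ [8, 19].

**(F5)** A graph with no clique of size $h$ and no independent set of size $t$ has fewer than $\binom{h+t-2}{h-1}\le t^{h-1}$ vertices [4].

### A.1 Proof of Theorem 4

If $p>p^*(\mu)$, then Example 5, with a swap probability strictly between $p^*(\mu)$ and $p$, gives a non-convex loss.

Now let $p\le p^*(\mu)$, and put $\rho=\mu/(1-\mu)$. Then $\rho\le1/2$ and $p/(1-p)\le\rho^2$. Fix $\theta\in C$, a tuple $y$, and a direction $\xi\in\mathbb R^d$. Write $P=P_\theta$ and $v(x)=\xi\cdot u(x)$. By (F1), the second derivative of $-\log Q_\theta(y)$ along $\xi$ is $\mathrm{Var}_P(v)-\mathrm{Var}_\pi(v)$, where $\pi(x)\propto P(x)\kappa(x,y)$. It suffices to show that this difference is nonnegative.

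Define a measure $\nu$ by
$$\nu(y)=P(y),\qquad\nu(x)=\frac{P(x)\kappa(x,y)}{\rho^2\kappa(y,y)}\quad\text{for }x\ne y.$$
Since $\kappa(x,y)\le p$ and $\kappa(y,y)\ge1-p$, we have $\nu\le P$. Let $M=\sum_x\nu(x)\le1$, and let
$$\Gamma=\sum_{\{x,x'\}}\nu(x)\nu(x')(v(x)-v(x'))^2,$$
where the sum is over unordered pairs of distinct tuples. Then
$$\mathrm{Var}_P(v)=\min_t\sum_xP(x)(v(x)-t)^2\ \ge\ \min_t\sum_x\nu(x)(v(x)-t)^2=\frac{\Gamma}{M}.$$

On the other hand, $\pi(y)=\nu(y)/T$ and $\pi(x)=\rho^2\nu(x)/T$ for $x\ne y$, where $T=(1-\rho^2)P(y)+\rho^2M$. Every pair contains a tuple other than $y$, so $\mathrm{Var}_\pi(v)\le\rho^2\Gamma/T^2$.

It remains to show that $T\ge\rho\sqrt M$. From $P(y)\ge\mu=\rho/(1+\rho)$ we get $T\ge\rho\,(1-\rho(1-M))$. From $\rho\le1/2$ we get
$$\rho(1-M)=\rho(1+\sqrt M)(1-\sqrt M)\le1-\sqrt M.$$
Together these give $T\ge\rho\sqrt M$. ◀

### A.2 Proof of Theorem 6

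We first rewrite the loss in a form that is also used for Corollary 8 and Theorem 9. Fix a rational $\ell$ of polynomial bit length with $\log\mu-1/10\le\ell\le\log\mu$. For $\theta\in C$ and $t\in\mathbb R$, write
$$a_x=s_\theta(x)-t,\qquad w_x=e^{a_x},\qquad W=\sum_xw_x,\qquad \mathrm{in}_y=\sum_{x\ne y}\kappa(x,y)w_x.$$
For every $t$ we have
$$L(\theta)=\log W-\sum_yq(y)\log\big(\kappa(y,y)w_y+\mathrm{in}_y\big).\tag{1}$$
Let $K$ be the rational polytope of the pairs $(\theta,t)$ with $\theta\in C$ and $\ell\le a_x\le0$ for all $x$.

Let $\theta^*$ minimize $L$, and let $t^*=\log Z(\theta^*)$. A star denotes a value at the point $(\theta^*,t^*)$. This point lies in $K$, and $w^*=P_{\theta^*}$. Therefore
$$W^*=1,\qquad w^*_x\ge\mu,\qquad\sum_y\mathrm{in}^*_y\le p.\tag{2}$$

In the rest of this subsection, we replace $\mu$ by $e^\ell\ge0.9\mu$, which is still a floor. Since originally $p\le\mu/5\le1/15$, the new relative noise satisfies $c\le\frac{15}{14}\cdot\frac1{4.5}<\frac14$.

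**Few tuples are heavy.** Let $z_y=\mathrm{in}_y/(\kappa(y,y)w_y)$. Call $y$ *heavy* if $q(y)z_y^*>\mu/5$. A heavy tuple satisfies $q(y)\,\mathrm{in}_y^*>(1-p)\mu^2/5>\mu^2/9$. By the Cauchy–Schwarz inequality and (2),
$$\sum_y\sqrt{q(y)\,\mathrm{in}^*_y}\le\sqrt p.$$
Hence at most $3\sqrt p/\mu$ tuples are heavy.

**Guesses.** A *guess* consists of a set $H$ of at most $3\sqrt p/\mu$ tuples and, for each $y\in H$, a number $\hat a_y\in[\ell,0]$ of the form $\ell+i\varepsilon/3$ with $i$ an integer. There are $(S/\varepsilon)^{O(1+\sqrt p/\mu)}$ guesses. A guess is *correct* if $H$ is the set of heavy tuples and $\hat a_y\le a_y^*\le\hat a_y+\varepsilon/3$ for all $y\in H$. A correct guess exists.

Fix a guess. Let $\hat K$ be the part of $K$ where $a_y\ge\hat a_y$ for all $y\in H$. Let $H'$ be the set of tuples $y\notin H$ with $q(y)>0$. Define
$$\begin{aligned}G={}&W-1-\sum_{y\in H}q(y)\log\big(\kappa(y,y)e^{\hat a_y}+\mathrm{in}_y\big)\\&-\sum_{y\in H'}q(y)\log\Big(\kappa(y,y)w_y\Big(1+\min\Big\{z_y,\frac{\mu}{5q(y)}\Big\}\Big)\Big).\end{aligned}$$
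By (1) and $\log W\le W-1$, we have $G\ge L$ on $\hat K$. For a correct guess, the starred point lies in $\hat K$, and there each minimum equals $z^*_y$. So $G^*\le L^*+\varepsilon/3$.

**Lemma 13.** *For every guess, $G$ is convex on $\hat K$.*

*Proof.* View $G$ as a function of $a\in\mathbb R^\Omega$. Since $a$ is affine in $(\theta,t)$, it suffices to show that $G$ is convex in a neighborhood of each point $a^0$ with all $a^0_x\ge\ell$.

For $B\subseteq H'$, let $G_B$ be the smooth function obtained by replacing the minimum with $z_y$ for $y\in B$, and with $\mu/(5q(y))$ for $y\notin B$. Near $a^0$, the function $G$ is the maximum of those $G_B$ for which $q(y)z_y(a^0)\le\mu/5$ for all $y\in B$. We show that each such $G_B$ has a positive definite Hessian at $a^0$. It is then convex near $a^0$, and so is the maximum.

Fix a direction $v\neq0$. The second derivative of $W$ is $\sum_xw_xv_x^2$. The logarithms for $y\in H'\setminus B$ are affine in $a$.

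For $y\in H$, apply (F1), treating the constant term as a coordinate on which $v$ is zero. A variance is at most the second moment, and $\kappa(y,y)e^{\hat a_y}\ge(1-p)\mu$. So the second derivative of the logarithm is at most
$$D_y:=\sum_{x\ne y}\frac{\kappa(x,y)w_xv_x^2}{(1-p)\mu}.$$

For $y\in B$, the logarithm is $\log(\kappa(y,y)w_y+\mathrm{in}_y)$. Bounding the variance by the second moment about $v_y$, its second derivative is at most
$$\sum_{x\ne y}\frac{\kappa(x,y)w_x}{\kappa(y,y)w_y}(v_x-v_y)^2\le2D_y+2z_yv_y^2.$$

Now $\sum_yq(y)D_y\le c\sum_xw_xv_x^2$, and $q(y)z_y\le\mu/5\le w_y/5$ for $y\in B$. Hence the second derivative of $G_B$ is at least
$$\Big(1-2c-\frac25\Big)\sum_xw_xv_x^2\ge\frac1{10}\sum_xw_xv_x^2>0.$$
This proves the lemma. ◀

**The algorithm.** For each guess with $\hat K\ne\emptyset$, use (F2) to minimize $G$ on $\hat K$ within $\varepsilon/3$. The Lipschitz condition holds, because $G$ is $O(N)$-Lipschitz in $a$ for the maximum norm when $a\le0$. A correct guess yields a vector with loss at most $L^*+2\varepsilon/3$. Evaluate the loss of every candidate within $\varepsilon/6$ and return the best. For Learning, take $\varepsilon=1/(2n)$. ◀

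### A.3 Proof of Theorem 7

We encode a formula as a quadratic function with few negative directions. We then realize this function as a loss, up to scaling and a small error.

Consider an instance of 1-in-3 SAT with $m$ clauses, and hence at most $3m$ variables. Let $k$ and $h$ be positive integers with $kh\ge3m$, and let $D=2^h$. After adding unused variables, split the variables into $k$ groups of size $h$. Number the assignments to each group by $i=0,\dots,D-1$.

There is a parameter $\theta_{j,i}\in[0,1]$ for each group $j$ and assignment $i$. As in [10], we place the choices on a circle. Let
$$e_i=\Big(\frac{1-t_i^2}{1+t_i^2},\frac{2t_i}{1+t_i^2}\Big),\qquad t_i=\frac iD.$$
These are rational unit vectors, and for $i\ne i'$,
$$\|e_i-e_{i'}\|^2=\frac{4(t_i-t_{i'})^2}{(1+t_i^2)(1+t_{i'}^2)}\ge D^{-2}.$$

Let $\sigma_j=\sum_i\theta_{j,i}$ and $v_j=\sum_i\theta_{j,i}e_i$. For a literal $\lambda$ on a variable of group $j$, let $[\lambda]$ be the sum of $\theta_{j,i}$ over the assignments $i$ that make $\lambda$ true. Define
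$$\Psi(\theta)=\sum_j\big(\sigma_j^2-\|v_j\|^2\big)+\sum_j(\sigma_j-1)^2+\sum_{(\lambda_1,\lambda_2,\lambda_3)}\big([\lambda_1]+[\lambda_2]+[\lambda_3]-1\big)^2,$$
where the last sum is over the clauses. Put $\gamma=1/(100D^3)$.

**Lemma 14.** *If the formula is satisfiable, then $\Psi$ vanishes at some point of $[0,1]^{kD}$. Otherwise, $\Psi\ge\gamma$ on all of $[0,1]^{kD}$.*

*Proof.* The indicator vector of a satisfying assignment gives $\Psi=0$. For the other direction, note that
$$\sigma_j^2-\|v_j\|^2=\sum_{i<i'}\theta_{j,i}\theta_{j,i'}\|e_i-e_{i'}\|^2,\tag{3}$$
so every summand of $\Psi$ is nonnegative.

Suppose that $\Psi(\theta)<\gamma$. Then $|\sigma_j-1|<0.1$, so the largest parameter $\theta_{j,i(j)}$ of group $j$ is at least $1/(2D)$. By (3), the other parameters of the group sum to at most $2D^3\gamma=0.02$. Give group $j$ the assignment $i(j)$. Each $[\lambda]$ is then within $0.12$ of the truth value of $\lambda$. So the number of true literals in a clause is within $3\cdot0.12+0.1<1$ of $1$, and the formula is satisfied. ◀

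**Lemma 15.** *Let $N\ge\max\{2^h,16k+2m\}$. In time $N^{O(1)}$, we can construct an instance with $N$ tuples, $C=[0,1]^{kD}$, floor $\mu=1/(2N)$, and a default-value realization with $\sqrt p/\mu\le16k$, such that the following holds. If the formula is satisfiable, then every solution $\theta$ of Learning has $\Psi(\theta)<\gamma$. The exponent of the running time is an absolute constant.*

*Proof.* We have $\Psi=\sum_{i=1}^{2k+m}g_i^2-\sum_{i=1}^{2k}f_i^2$, where the $f_i$ are the coordinates of the vectors $v_j$. All $g_i$ and $f_i$ are affine in $\theta$, and are at most $3D$ in absolute value on $C$.

*The intention.* Let $\eta>0$ be a number that we fix below, with $A:=3D\eta\le1/4$. For each function $g_i$, create two tuples with the scores $\pm\eta g_i(\theta)$. For each $f_i$, create two tuples with the scores $\pm\eta f_i(\theta)$, and let $Y$ be the set of these $r=4k$ tuples. Add tuples of score $0$ until there are $N$ in total. All scores lie in $[-A,A]$, so $P_\theta(x)\ge e^{-1/2}/N\ge\mu$.

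*The realization and the table.* The default tuples are those of $Y$. Since $N\ge4r$, the number $\beta=2r/(N-2r)$ lies in $(0,1]$. Define $p$ by $p/(1-p)=\beta r/N$. Then $p\le4r^2/N^2=(16k\mu)^2$, which is at most $1/4$. The table contains each tuple of $Y$ equally often, and no other tuple.

*The loss.* Write $s_x=s_\theta(x)$ and $\zeta=\log(Z(\theta)/N)$. For $y\in Y$,
$$Q_\theta(y)=(1-p)P_\theta(y)+\frac pr=\frac{1-p}{N}\big(e^{s_y-\zeta}+\beta\big).$$
The scores sum to zero, so $\zeta=\frac1{2N}\sum_xs_x^2+O(A^3)$. Here and below, the implied constants are absolute.

The function $\phi(t)=\log(e^t+\beta)$ has $\phi'(0)=1/(1+\beta)$, $\phi''(0)=\beta/(1+\beta)^2$, and $|\phi'''|\le1$. The scores also sum to zero over $Y$. So Taylor's theorem gives, for a number $L_0$ that does not depend on $\theta$,
$$L(\theta)=L_0+\frac{\zeta}{1+\beta}-\frac{\beta}{2r(1+\beta)^2}\sum_{y\in Y}s_y^2+O(A^3).$$
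By the choice of $\beta$, we have $\beta/(1+\beta)=2r/N$. Therefore
$$L(\theta)=L_0+\frac{\sum_{x\notin Y}s_x^2-\sum_{y\in Y}s_y^2}{2N(1+\beta)}+O(A^3)=L_0+\frac{\eta^2\,\Psi(\theta)}{N(1+\beta)}+O(D^3\eta^3).$$

*The gap.* Let $\Gamma=\eta^2\gamma/(N(1+\beta))$. Take $\eta=1/(M_0ND^6)$ for a large enough absolute integer $M_0$. The error term is then at most $\Gamma/4$ in absolute value.

If the formula is satisfiable, then $L^*\le L_0+\Gamma/4$ by Lemma 14. Every $\theta$ with $\Psi(\theta)\ge\gamma$ has $L(\theta)\ge L_0+3\Gamma/4$. Let $n$ be the least multiple of $r$ with $n\ge4/\Gamma$. The likelihood of such a $\theta$ is then at most $e^{-2}$ times the maximum, so $\theta$ is not a solution. Since $D\le N$, the construction takes time $N^{O(1)}$. ◀

By Lemmas 14 and 15, we can decide satisfiability by solving Learning and testing whether the output has $\Psi(\theta)<\gamma$.

For part 1, take $h=1$ and $k=3m$. Let $N\ge50m$ be polynomial in $m$ and large enough that $(48m)^2\le(2N)^\delta$. Then $p\le(48m\mu)^2\le\mu^{2-\delta}$.

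For part 2, let $h$ be the least integer with $k(2^h)\,h\ge3m$, and put $N=2^h$ and $k=k(N)$. As $m$ grows, so does $N$. For large $m$, the minimality of $h$ gives
$$kh\le4\,k(2^{h-1})(h-1)<12m.$$
Also $k\le\sqrt N$ and $m\le\sqrt N\log_2N$, so $N\ge16k+2m$. Let $M_1$ be an absolute constant such that $N^{M_1}$ bounds both $S$ and the time of Lemma 15. The construction and an $O(S^{\delta k})$-time learner together take time
$$O\big(N^{M_1}+N^{M_1\delta k}\big)=O\big(2^{12M_1m/k_0}+2^{12M_1\delta m}\big).$$
The final test takes time polynomial in this bound. Finding $h$ takes time $2^{o(m)}$, because either $k(N)$ is eventually constant or $N=2^{o(m)}$. For large enough $k_0$ and small enough $\delta$, this contradicts (F3). ◀

### A.4 Proof of Corollary 8

Suppose that $f(\mu)\le M\mu^2$ for all $\mu\le\mu_0$, where we may take $\mu_0\le1/(5M)$. Theorem 6 handles the instances with $\mu\le\mu_0$ in polynomial time.

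The other instances have $N<1/\mu_0$, which is a constant. Cut $[\ell,0]^\Omega$ into polynomially many boxes with sides at most $1/(8n)$. For each box, use linear programming to find a point of $K$ whose vector $a$ lies in the box, if there is one. By (1), the loss varies by at most $1/(4n)$ within a box. Evaluate the candidates within $1/(8n)$ and return the best. Its loss is at most $L^*+1/(2n)$.

Now suppose that $f(\mu)/\mu^2\to\infty$. For every constant $k$ and all large $N$, the instances constructed for part 2 of Theorem 7 satisfy $p\le(16k\mu)^2\le f(\mu)$. Under ETH, they cannot be solved in time $O(S^{\delta k})$ when $k\ge k_0$. Since $k$ is arbitrary, no polynomial bound is possible. ◀

### A.5 Proof of Theorem 9

We use $K$, (1) and (2) from Section A.2, with the original $\mu$. Let $\varepsilon\in(0,1)$ be rational. We achieve the ratio $(1+O(\varepsilon))R(c)$ with an absolute implied constant, which suffices.

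Let $H=\{y:q(y)\ge\varepsilon\}$, so $|H|\le1/\varepsilon$. Define
$$\sigma_y=\frac{\mathrm{in}_y}{p},\qquad\tau=W-\sum_{y\in H}\sigma_y,\qquad\lambda=\sum_{y\notin H}q(y)a_y.$$
The coefficient of $w_x$ in $\tau$ is $1-\sum_{y\in H\setminus\{x\}}\kappa(x,y)/p$, which is nonnegative. Hence $\tau$ and all $\sigma_y$ are convex on $K$, and $\lambda$ is affine. By (2), $\sum_y\sigma_y^*\le1$ and $\tau^*+\sum_{y\in H}\sigma_y^*=1$.

**The algorithm.** We guess the following values.

- The numbers $\lambda^*$ and $a_y^*$ for $y\in H$, rounded down to multiples of $\varepsilon$. Call them $\hat\lambda$ and $\hat a_y$.
- The numbers $\tau^*$ and $\sigma_y^*$ for $y\in H$, rounded up to multiples of $\varepsilon^2$. Call them $\hat\tau$ and $\hat\sigma_y$.

There are $(S/\varepsilon)^{O(1/\varepsilon)}$ guesses. For each, consider the part of $K$ where $\lambda\ge\hat\lambda$ and $a_y\ge\hat a_y$ for all $y\in H$. If it is nonempty, use (F2) to minimize on it, within $\varepsilon^2$, the maximum of the convex functions $\tau-\hat\tau$ and $\sigma_y-\hat\sigma_y$ for $y\in H$. Evaluate the loss of each resulting vector within $\varepsilon$, and return the best.

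**Analysis.** For the correct guess, the starred point is feasible and has objective value at most $0$. So the point $(\theta,t)$ that we find satisfies, for all $y\in H$,
$$\lambda\ge\lambda^*-\varepsilon,\qquad a_y\ge a_y^*-\varepsilon,\qquad\tau\le\tau^*+2\varepsilon^2,\qquad\sigma_y\le\sigma_y^*+2\varepsilon^2.$$
For $y\in H$ let $\Delta_y=\max\{0,\sigma_y^*-\sigma_y\}$, and let $\Delta=\sum_{y\in H}\Delta_y\in[0,1]$. Then $\sigma_y\le\sigma_y^*-\Delta_y+2\varepsilon^2$, and so
$$W=\tau+\sum_{y\in H}\sigma_y\le1-\Delta+4\varepsilon.\tag{4}$$

Write $F_y=\kappa(y,y)w_y+p\sigma_y$. Since $p/(\kappa(y,y)w_y^*)\le c$, we have
$$\frac{F_y^*}{F_y}\le e^\varepsilon\,\frac{\kappa(y,y)w_y^*+p\sigma_y^*}{\kappa(y,y)w_y^*+p\sigma_y}\le e^\varepsilon(1+c\Delta_y)\qquad\text{for }y\in H,$$
$$\frac{F_y^*}{F_y}\le e^{a_y^*-a_y}(1+c\sigma_y^*)\qquad\text{for }y\notin H.$$
By the weighted inequality of arithmetic and geometric means, and since $q(y)<\varepsilon$ outside $H$,
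$$\prod_y\Big(\frac{F_y^*}{F_y}\Big)^{q(y)}\le e^{2\varepsilon}\Big(1+c\sum_{y\in H}q(y)\Delta_y+c\sum_{y\notin H}q(y)\sigma_y^*\Big)\le e^{2\varepsilon}(1+c\Delta+c\varepsilon).$$
Combining this with (1) and (4) gives
$$e^{L(\theta)-L^*}\le e^{2\varepsilon}(1+c\Delta+c\varepsilon)(1-\Delta+4\varepsilon)\le e^{2\varepsilon}\big(R(c)+9\varepsilon(1+c)\big).$$
Taking $\Delta=1/2$ in the definition of $R$ shows that $1+c\le4R(c)$. So the right side is at most $e^{2\varepsilon}(1+36\varepsilon)R(c)$. ◀

### A.6 Proofs of Theorems 10 and 11

Both proofs use the same intention model. Fix an integer $h\ge3$, and take a graph with a vertex set $V$ of size $m$ from (F4), with $\delta=1/(2h)$. In the *yes case* it has an independent set of size $k=\lceil m^{1-\delta}\rceil$. In the *no case* it has none of size more than $m^\delta$. Asymptotic notation refers to $m\to\infty$.

Let $V'=\{1,\dots,k\}\times V$. Two distinct pairs $(j,v)$ and $(j',v')$ *conflict* if $v$ and $v'$ are equal or adjacent. Choose an integer $B$ with $h\log m\le B\le h\log m+2$, and put $E=e^B$. Let $C$ be the set of nonnegative vectors $\theta\in\mathbb R^{V'}$ such that:

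- $\sum_v\theta_{j,v}\le B$ for every $j$;
- the coordinates of every $h$ pairwise conflicting pairs sum to at most $B$.

This is a polytope with polynomially many inequalities. Let $W_j=\sum_ve^{\theta_{j,v}}$.

**Lemma 16.**

1. *$W_j\le E+m$ for all $j$ and all $\theta\in C$.*
2. *In the yes case, some $\theta\in C$ has $W_j\ge E$ for all $j$.*
3. *In the no case, every $\theta\in C$ has $W_j\le E^{2/h}$ for all but at most $2^h\sqrt m=o(k)$ indices $j$.*

*Proof.* Part 1 follows from $e^t\le1+(E-1)t/B$ on $[0,B]$. For part 2, take an independent set $\{v_1,\dots,v_k\}$, set $\theta_{j,v_j}=B$, and set all other coordinates to $0$. No two of the chosen pairs conflict, so $\theta\in C$.

For part 3, let $X$ be the set of pairs with $\theta_{j,v}>B/h$. By the definition of $C$, no $h$ members of $X$ conflict pairwise. Pairwise non-conflicting members have distinct and nonadjacent vertices, so there are at most $m^\delta$ of them. By (F5), $|X|\le(2m^\delta)^h=2^h\sqrt m$. If $j$ occurs in no pair of $X$, then $W_j\le mE^{1/h}\le E^{2/h}$. ◀

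Choose an integer $\bar E\in[E+m,E+m+2]$, and put $M=k\bar E$. The domain $\Omega$ consists of $V'$ and $T$ *extra* tuples, where $T=O(M)$ is fixed below. The tuple $(j,v)$ has score $\theta_{j,v}$, and the extra tuples have score $0$. Thus the features are indicators, and the instance has polynomial size. All scores are nonnegative, and
$$Z(\theta)=T+\sum_jW_j\le T+M.$$
So $1/(T+M)$ is a floor, in both the yes case and the no case.

*Proof of Theorem 10.* Since $R$ is continuous, we may decrease $c$ slightly and assume that it is rational. Take $h=3$ and
$$\Delta=\frac{c-1}{2c},\qquad T=\Big\lceil\frac{1-\Delta}{\Delta}M\Big\rceil,\qquad\mu=\frac1{T+M},\qquad p=\frac{c\mu}{1+c\mu}.$$
The relative noise is exactly $c$. Also $\mu M\to\Delta$, $\mu T\to1-\Delta$, and $pM\to c\Delta$.

Fix an extra tuple $y$. The realization changes each tuple of $V'$ into $y$ with probability $p$, and makes no other change. The table consists of $y$. With $W=\sum_jW_j$,
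$$e^{-L(\theta)}=Q_\theta(y)=\frac{1+pW}{T+W}.$$
In the yes case, some $\theta$ has $W\ge kE=(1-o(1))M$, so $e^{-L^*}\ge(1+c\Delta-o(1))\mu$. In the no case, $W\le o(k)\bar E+kE^{2/3}=o(M)$ uniformly on $C$, so $e^{-L^*}\le(1+o(1))\mu/(1-\Delta)$.

The ratio of these two bounds tends to $(1+c\Delta)(1-\Delta)=R(c)>\alpha$. Hence, for large $m$, we can distinguish the two cases by evaluating $Q_\theta(y)$ at the output of an $\alpha$-learner. ◀

*Proof of Theorem 11.* Take $h>2/\varepsilon$ and $T=M$. Then $N=M+km$ and $N\le Z(\theta)\le2M\le2N$, so $\mu=1/(2N)$ is a floor. Note also that $k\le m\le E^{1/h}\le N^{1/h}$.

Fix distinct extra tuples $y_1,\dots,y_k$. The realization changes $(j,v)$ into $y_j$ with probability $p$, and makes no other change. The table consists of $y_1,\dots,y_k$. Then $Q_\theta(y_j)=(1+pW_j)/Z(\theta)$.

In the yes case and for large $m$, some $\theta$ has $Q_\theta(y_j)\ge pE/(2M)\ge p/(4k)$ for all $j$. So
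$$L^*\le\frac1h\log N+\log\frac4p\le\varepsilon\log N.$$
In the no case, every $\theta$ has $Q_\theta(y_j)\le2N^{2/h-1}$ for all but $o(k)$ indices $j$. The remaining terms of the loss are nonnegative. So for large $m$,
$$L^*\ge\Big(1-\frac2h-o(1)\Big)\log N\ge(1-\varepsilon)\log N.$$

For the last claim, apply this gap with $\varepsilon/3$ in place of $\varepsilon$. In the yes case, a $\mu^{-(1-\varepsilon)}$-learner returns a vector of loss at most $(1-2\varepsilon/3)\log N+\log2$. For large $N$, no such vector exists in the no case. ◀

### A.7 Proof of Theorem 12

Write $P=P_\theta$, $g=P_{\theta^\circ}/P$ and $f=\log g$. Draw $X$ from $P$, and draw $Y$ from $\kappa(X,\cdot)$. The function $f$ differs from $(\theta^\circ-\theta)\cdot u$ by a constant. So by (F1), the derivative of $L$ at $\theta$ in the direction $\theta^\circ-\theta$ is
$$\mathbb E[f(X)]-\sum_yQ_{\theta^\circ}(y)\,\mathbb E[f(X)\mid Y=y].\tag{5}$$

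*Part 1.* Let $X'$ be a conditionally independent copy of $X$ given $Y$. We have $Q_{\theta^\circ}(y)/Q_\theta(y)=\mathbb E[g(X')\mid Y=y]$ and $\mathbb E[g(X')]=1$. So (5) equals $-\mathrm{Cov}(f(X),g(X'))$.

We expand this covariance over level sets, as in Hoeffding's identity (see [11]). The function $g$ is not constant. Each of $f$ and $g$ is a constant plus a positive combination of the indicators of the nonempty proper sets $\{x:g(x)>t\}$, and these sets are nested. Since $(X,X')$ is exchangeable, it suffices to show that for $\emptyset\ne A\subseteq B\subsetneq\Omega$,
$$\mathrm{Cov}(\mathbf 1_A(X),\mathbf 1_B(X'))=P(A)P(\Omega\setminus B)-\Pr(X\in A,\ X'\notin B)>0.$$
The last event implies $X\ne X'$, and hence $X\ne Y$ or $X'\ne Y$. Its probability is therefore at most
$$p\,P(A)+p\,P(\Omega\setminus B)\le\frac{2p}{\mu}\,P(A)P(\Omega\setminus B),$$
which is less than $P(A)P(\Omega\setminus B)$. So (5) is negative.

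It follows that every local minimum has $P_\theta=P_{\theta^\circ}$. Such a point has $Q_\theta=q$, so it is a global minimum by Gibbs' inequality.

*Part 2.* Let $\Omega=\{x,z,y\}$, and in this order let
$$P_0=(0.4,\ 0.6-\mu,\ \mu),\qquad P_1=(\mu,\ 0.01-\mu,\ 0.99).$$
For $\theta\in[0,1]$, let $P_\theta\propto P_0^{1-\theta}P_1^\theta$. For small $\mu$, every unnormalized weight is at least $\mu$. The weights sum to at most $1$ by Hölder's inequality, so $\mu$ is a floor. The realization changes $x$ into $y$ with probability $6\mu$, and makes no other change.

Put $\Lambda=\log(1/\mu)$ and evaluate (5) at $\theta=0$. We have $f=(-\Lambda,0,\Lambda)+O(1)$, so $\mathbb E[f(X)]=-0.4\Lambda+O(1)$. The observations $x$ and $z$ contribute $O(1)$ to the sum, since $Q_1(x)\le\mu$ and $f(z)=O(1)$.

Given $Y=y$, the tuples $x$ and $y$ have posterior weights in the ratio $2.4:1$. So $\mathbb E[f(X)\mid Y=y]=-\frac7{17}\Lambda+O(1)$. Since $Q_1(y)=0.99+6\mu^2$,
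$$L'(0)=\Big(0.99\cdot\frac7{17}-0.4\Big)\Lambda+O(1).$$
The coefficient exceeds $0.007$, so $L'(0)>0$ for small $\mu$, and $0$ is a strict local minimum on $[0,1]$.

Finally, $Q_0(y)=3.4\mu$ gives $L(0)\ge0.99\Lambda-O(1)$, while $L^*=L(1)\le\log3$. So $L(0)-L^*>0.9\Lambda$ for small $\mu$. Both strict inequalities persist if the zero entries of $\kappa$ are made positive and small enough. ◀
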